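# A Short Proof of the Sharpness & Shift-Aware Bound for Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning trains a feature extractor without labels, and a linear classifier is then fitted to its features. Tran et al. (2023) bound the loss of this classifier by the sharpness-aware empirical InfoNCE loss, a complexity term, and the shift between ideal and augmented positive pairs. We give a one-page proof of this bound. A symmetry argument with one extra negative example handles the finite number of negatives. One integral over Gaussian scales replaces the grid of priors, the union bound and the case analysis of the usual sharpness argument.

As printed, the bound is false, because its derivation drops the class probabilities. We restore them, which costs $\log M$ for $M$ balanced classes, and show that no smaller constant works in that case. Every other term is at least as good as in the original derivation. The error $O(1/\sqrt K)$ for $K$ negatives becomes $O(1/K)$, and the term $O(\log(N+T))$ for $N$ samples and $T$ parameters becomes $\log(1+\sqrt N)$.

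## 1. Introduction

Self-supervised learning builds representations from data that nobody has annotated. Contrastive methods such as SimCLR [2] do so with the InfoNCE loss, which draws an anchor toward a positive example and away from $K$ negative examples. The representation is then judged by how well a linear classifier performs on it.

Several works [3, 5, 6] relate the losses of these two phases. The bound of Tran et al. [1] also accounts for the finite training set, through the sharpness of the empirical loss, and for data augmentation, through a shift term. Their main result is Theorem 3 of [1] for ideal positive pairs, extended in Theorem 5 to augmented pairs. Its proof has two long parts. One estimates the distance from the InfoNCE loss to its limit with infinitely many negatives. The other adapts the PAC-Bayes argument of Foret et al. [13].

In this paper we replace both parts. Our contributions are the following.

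- We prove the bound using only the inequalities of Jensen, Markov and Cauchy–Schwarz, Hoeffding's lemma, and the formula for the Gaussian density. The whole proof is in Appendix A, and it treats ideal and augmented pairs at once.
- We make every error term explicit and improve two of them.
- We correct the statement. The inequality of [1] holds for a class-weighted form of the supervised loss. For the supervised loss itself it needs an additive constant, as a counterexample shows.

## 2. Related Works

### 2.1. Self-Supervised Learning

The use of class means as a classifier, together with Jensen's inequality, is due to Arora et al. [3]. Wang and Isola [4] studied the limit of infinitely many negatives. Wang et al. [5] and Bao et al. [6] bounded the downstream cross-entropy, and both bounds contain the logarithm of the number of classes that is missing from [1]. A later paper on robustness [10] uses the bounds of [1] with unchanged terms.

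Other known bounds do not yield the statement considered here. That of [6] keeps an additional gap that does not vanish as $K$ grows. The certificates of [8] concern randomized feature extractors, and the bound of [9] involves class collisions and Rademacher complexity.

The closest result to our estimate for the negatives is that of Whiteley [7]. For the standard InfoNCE loss at temperature $\tau$, he obtains the error $(e^{2/\tau}-1)^2/(8K)$, so the rate $1/K$ is not new. Our error is at most $(e^{2/\tau}-1)/(K+1)$. Its proof combines two known devices: bounding a Jensen gap by a ratio with an independent copy, as in Struski et al. [11], and evaluating a self-normalized ratio by symmetry, as in Poole et al. [12].

### 2.2. Flat Minima

Foret et al. [13] bounded the population loss by the largest empirical loss in a ball. Following Langford and Caruana [14] and Dziugaite and Roy [15], they select the variance of a Gaussian prior from a grid and pay for the selection with a union bound. The proof in [1] follows this plan, with the PAC-Bayes inequality of [16].

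We keep the Gaussian perturbation of [13] and the standard change of measure behind PAC-Bayes inequalities, but we integrate over the variance. Averaging exponential moments in this way is the classical method of mixtures [17], and hyperpriors on the variance have been used for flat minima in [18]. Our observation is that, in a suitable parametrization, every scale above a threshold satisfies the same linear estimate. The integral is then elementary, and no scale has to be selected.

## 3. Problem Formulation and Notions

We use the setting of [1]. There are $M\ge2$ classes, with probabilities $\pi_c>0$ and densities $p_c$. A labeled example $(x,y)$ has $y\sim\pi$ and $x\sim p_y$. Put
$$
p_{\rm data}=\sum_c\pi_cp_c,\qquad \pi_{\min}=\min_c\pi_c,\qquad H(\pi)=-\sum_c\pi_c\log\pi_c .
$$

Given $(x,y)$, the positive example $x^+$ is drawn in one of two ways. Under the *ideal* distribution $p_{\rm pos}$, it is a fresh sample from $p_y$. Under the *practical* distribution $\tilde p_{\rm pos}$, it is $t(x)$ for an independent random augmentation $t\sim\mathcal T$. The letter $p$ stands for either distribution. The negatives $x_1^-,\dots,x_K^-$ are i.i.d. from $p_{\rm data}$ and independent of $(x,y,x^+)$. The training set $\mathcal S$ consists of $N$ independent copies $z_1,\dots,z_N$ of $z=(x,x^+,x^-_{1:K})$.

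The feature extractor $f_\theta(x)$, with $\theta\in\mathbb R^T$, is jointly measurable and satisfies $\|f_\theta(x)\|\le1$. (The proofs in [1] use unit-norm features.) For $\tau,\beta>0$, let $s_\theta(x,x')=f_\theta(x)\cdot f_\theta(x')/\tau$ and
$$
\ell(\theta,z)=-s_\theta(x,x^+)+\log\Big(e^{s_\theta(x,x^+)}+\frac\beta K\sum_{k=1}^Ke^{s_\theta(x,x_k^-)}\Big).
$$
The choice $\beta=K$ gives the standard InfoNCE loss. Since $|s_\theta|\le1/\tau$, we have
$$
0\le\ell\le L:=\frac2\tau+\log(1+\beta).
$$
The population and empirical unsupervised losses are
$$
\mathcal L^{\rm un}_{\mathcal D}(\theta,p)=\mathbb E\,\ell(\theta,z),\qquad 
\mathcal L^{\rm un}_{\mathcal S}(\theta,p)=\frac1N\sum_{i=1}^N\ell(\theta,z_i).
$$

The supervised loss is the best cross-entropy of a linear classifier:
$$
\mathcal L^{\rm sup}(\theta)=\inf_W\ \mathbb E\Big[-\frac{W_y\cdot f_\theta(x)}\tau+\log\sum_ce^{W_c\cdot f_\theta(x)/\tau}\Big].
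$$
Let $\mu_c=\mathbb E_{x\sim p_c}f_\theta(x)$ be the class means and $u_c(x)=\mu_c\cdot f_\theta(x)/\tau$ their logits. The *class-weighted loss* is
$$
\mathcal L^\pi(\theta)=\mathbb E\Big[-u_y(x)+\log\sum_c\pi_ce^{u_c(x)}\Big].
$$
Taking $W_c=\mu_c$ and using $\pi_c\ge\pi_{\min}$ gives
$$
\mathcal L^{\rm sup}(\theta)-\log\frac1{\pi_{\min}}\le\mathcal L^\pi(\theta).\tag{1}
$$
If the classifier may have a bias, the logits $u_c+\log\pi_c$ have cross-entropy exactly $\mathcal L^\pi(\theta)+H(\pi)$. In that case $H(\pi)$ can replace $\log(1/\pi_{\min})$ throughout.

## 4. The Sharpness & Shift-Aware Bound

We state the results for the ideal distribution first and then for the practical one. Theorems 1–5 correspond to Theorems 1–5 of [1].

Fix $\rho>0$ and $\delta\in(0,1)$, and set
$$
\kappa=e^{2/\tau},\qquad \sigma=\frac{\rho}{\sqrt T+\sqrt{\log N}},\qquad C(\theta)=\frac T2\log\Big(1+\frac{\|\theta\|^2}{T\sigma^2}\Big).
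$$
The bounds involve two remainders:
$$
R(K,\beta)=\log\frac{K+\kappa}{K+1}-\log\beta-\log\Big(1+\frac1{\kappa\beta}\Big),
$$
$$
B(\theta)=\frac1{\sqrt N}\Big[C(\theta)+\log\frac1\delta+\frac{L^2}8+2L+\log\big(1+\sqrt N\big)\Big].
$$
In place of the three terms of $R$, [1] has $-O(1/\sqrt K)-\log\beta-O(1/\beta)$. The first of these is estimated there in absolute value, so it is an error of either sign. The expression $B$ is that of [1], with $\log(1+\sqrt N)$ in place of $O(\log(N+T))$.

The "mild conditions" of [1] refer to the hypothesis of [13] that Gaussian noise does not lower the population loss:
$$
\mathcal L^{\rm un}_{\mathcal D}(\theta,p)\le\mathbb E_{w\sim\mathcal N(\theta,\sigma^2I)}\,\mathcal L^{\rm un}_{\mathcal D}(w,p).\tag{H}
$$
It is assumed in [1] for every $\sigma>0$. We need it only for the value above.

### 4.1. Theory for the Ideal Distribution

The first result compares the two population losses.

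**Theorem 1.** *For every $\theta$,*
$$
\mathcal L^\pi(\theta)\le\mathcal L^{\rm un}_{\mathcal D}(\theta,p_{\rm pos})+R(K,\beta).
$$

The second passes to the training set. It holds for either choice of $p$.

**Theorem 2.** *With probability at least $1-\delta$ over $\mathcal S$, simultaneously for all $\theta$ satisfying* (H),
$$
\mathcal L^{\rm un}_{\mathcal D}(\theta,p)\le\sup_{\|\theta'-\theta\|<\rho}\mathcal L^{\rm un}_{\mathcal S}(\theta',p)+B(\theta).
$$

Together with (1), they give the main bound for ideal pairs.

**Theorem 3.** *Let $p=p_{\rm pos}$. With probability at least $1-\delta$ over $\mathcal S$, simultaneously for all $\theta$ satisfying* (H),
$$
\mathcal L^{\rm sup}(\theta)-\log\frac1{\pi_{\min}}\le\mathcal L^\pi(\theta)\le\sup_{\|\theta'-\theta\|<\rho}\mathcal L^{\rm un}_{\mathcal S}(\theta',p_{\rm pos})+R(K,\beta)+B(\theta).
$$

### 4.2. Theory for the Practical Distribution

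Augmented pairs add one term,
$$
\mathcal L_{\rm shift}(\theta,p)=\frac1\tau\,\mathbb E\,\big\|\mu_y-\mathbb E[f_\theta(x^+)\mid x,y]\big\|.\tag{2}
$$
It vanishes for $p=p_{\rm pos}$. For $p=\tilde p_{\rm pos}$ the inner expectation is $\mathbb E_{t\sim\mathcal T}f_\theta(t(x))$, and (2) is the shift term defined in the appendix of [1].

**Theorem 4.** *For every $\theta$,*
$$
\mathcal L^\pi(\theta)\le\mathcal L^{\rm un}_{\mathcal D}(\theta,\tilde p_{\rm pos})+\mathcal L_{\rm shift}(\theta,\tilde p_{\rm pos})+R(K,\beta).
$$

**Theorem 5 (main theorem).** *Let $p=\tilde p_{\rm pos}$. With probability at least $1-\delta$ over $\mathcal S$, simultaneously for all $\theta$ satisfying* (H),
$$
\mathcal L^{\rm sup}(\theta)-\log\frac1{\pi_{\min}}\le\mathcal L^\pi(\theta)\le\sup_{\|\theta'-\theta\|<\rho}\mathcal L^{\rm un}_{\mathcal S}(\theta',\tilde p_{\rm pos})+\mathcal L_{\rm shift}(\theta,\tilde p_{\rm pos})+R(K,\beta)+B(\theta).
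$$

### 4.3. Comparison with the Original Statement and Proof

The statements in [1] omit $\log(1/\pi_{\min})$. The omission arises in the first step of the proof of their Theorem 1, whose last equality replaces $\sum_c\pi_ce^{u_c}$ by $\sum_ce^{u_c}$. The quantity that their argument bounds is therefore $\mathcal L^\pi$, and for this quantity we prove their inequality with nothing added.

We also recover the printed inequality for $\mathcal L^{\rm sup}$ on every range of $(K,\beta)$ where it is true, reading its $O$-terms as errors of either sign. If $\min\{\beta,\sqrt K\}\le b$ on the range, then $1\le b(1/\beta+1/\sqrt K)$, so these terms absorb $\log(1/\pi_{\min})$. If $\min\{\beta,\sqrt K\}$ is unbounded, the printed inequality is false (Section 5.1).

The table shows what changes in the proof.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Finitely many negatives | Split a logarithm, bound $\log(1+t)$ from both sides, estimate a variance | Draw one more negative and use symmetry |
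| Augmented pairs | Compare two infinite-negative losses | Same calculation as for ideal pairs |
| Uniformity in $\theta$ | PAC-Bayes theorem, grid of priors, union bound, rounding, estimate of the grid index | One integral and Markov's inequality |
| Parameters of large norm | Separate case, using the optimal prior variance | No separate case |

Both proofs use the class means, Cauchy–Schwarz for the shift, and a Gaussian perturbation split at radius $\rho$.

## 5. Ablation Studies

We now show that each departure from the printed statement is needed. The proofs do not depend on this section.

In each example $f_\theta=f$ is real-valued and independent of $\theta$, so (H) holds and the supremum over the ball has no effect. Take $\theta=0$ and let $N\to\infty$. By the law of large numbers, a bound of the form in Section 4 would imply the same bound with $\mathcal L^{\rm un}_{\mathcal D}$ in place of the empirical loss and without $B$. It suffices to refute this population version.

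### 5.1. The Class Constant

Let $f\equiv1$. For either $p$, we have $\ell=\log(1+\beta)$ and zero shift. Every classifier predicts a fixed distribution, so its least cross-entropy is $H(\pi)>0$, with or without a bias. The printed bound would give
$$
H(\pi)\le\log(1+1/\beta)+O(1/\sqrt K)+O(1/\beta).
$$
This fails as $K,\beta\to\infty$, and in particular for the standard choice $\beta=K$.

An additive constant of at least $H(\pi)$ is thus necessary. Ours is optimal for balanced classes, where $\log(1/\pi_{\min})=H(\pi)=\log M$, and for every $\pi$ when a bias is allowed. We do not claim optimality for unbalanced classes without a bias.

### 5.2. The Sign of the Error in $K$

Take two balanced classes, with $f=1$ on one and $f=-1$ on the other. Use ideal pairs and $\tau=K=1$. Then
$$
\mathcal L^{\rm un}_{\mathcal D}-\log\beta=\tfrac12\log(1+\beta)+\tfrac12\log(1+\beta e^{-2})-\log\beta\longrightarrow-1\qquad(\beta\to\infty).
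$$
If the error in $K$ were nonpositive, then even with the class constant we would obtain $0\le\mathcal L^{\rm sup}\le\log2-1$, which is false.

### 5.3. The Form of the Shift

The main text of [1] writes the shift with a factor $\tau$ and the square root of the norm, whereas its appendix uses (2). The main-text version is not valid.

Take two balanced classes with the same density, let $f=\pm1$ with equal probability, use the identity augmentation, and set $\tau=1/2$. Then $\mathcal L^{\rm sup}=\log2$, and the main-text expression equals $1/2$. As $\beta=K\to\infty$, bounded convergence gives
$$
\mathcal L^{\rm un}_{\mathcal D}-\log\beta\longrightarrow\log\frac{1+e^{-4}}2<-0.67 .
$$
Even with the class constant, the bound would imply $\log2\le\log2+0.5-0.67$.

## 6. Conclusions

Once the class probabilities are restored, the sharpness and shift-aware bound follows from a symmetry among $K+1$ negatives and an integral over Gaussian scales. The second argument uses only that the loss lies in $[0,L]$, so it applies to sharpness-aware minimization with any bounded loss. It remains to determine the best class constant for unbalanced classes and classifiers without a bias.

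## Appendix A. Proofs

### Proof of Theorems 1 and 4

Let $p$ be either distribution. Fix $\theta$, and write $f=f_\theta$ and $s=s_\theta$.

**First step: one extra negative.** Condition on the anchor $x$ and draw one more independent negative $x_0^-\sim p_{\rm data}$. Put
$$
a_k=e^{s(x,x_k^-)}\quad(0\le k\le K),\qquad \bar a=\frac{a_1+\dots+a_K}K .
$$
These numbers lie in $[e^{-1/\tau},e^{1/\tau}]$, so $a_0\le\kappa\bar a$ and $a_0+\dots+a_K\le(K+\kappa)\bar a$. Since the $a_k$ are i.i.d.,
$$
\mathbb E[a_0]\;\mathbb E\Big[\frac1{\bar a}\Big]=\mathbb E\Big[\frac{a_0}{\bar a}\Big]\le(K+\kappa)\,\mathbb E\Big[\frac{a_0}{a_0+\dots+a_K}\Big]=\frac{K+\kappa}{K+1}.
$$
Jensen's inequality within each class gives $\mathbb E[a_0]\ge\sum_c\pi_ce^{u_c(x)}$. It also gives $\mathbb E[1/\bar a]\ge e^{-\mathbb E\log\bar a}$. Hence
$$
\log\sum_c\pi_ce^{u_c(x)}\le\mathbb E[\log\bar a\mid x]+\log\frac{K+\kappa}{K+1}.\tag{3}
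$$

**Last step: the positive example.** We likewise have $e^{s(x,x^+)}\ge\bar a/\kappa$, so
$$
\ell(\theta,z)\ge-s(x,x^+)+\log\bar a+\log(\beta+1/\kappa).
$$
Taking expectations here and in (3) yields
$$
\mathcal L^\pi(\theta)\le\mathcal L^{\rm un}_{\mathcal D}(\theta,p)+R(K,\beta)+\mathbb E\big[s(x,x^+)-u_y(x)\big].
$$
By Cauchy–Schwarz and $\|f\|\le1$, the last term is
$$
\frac1\tau\,\mathbb E\Big[f(x)\cdot\big(\mathbb E[f(x^+)\mid x,y]-\mu_y\big)\Big]\le\mathcal L_{\rm shift}(\theta,p).
$$
This proves Theorem 4, and also Theorem 1 because the shift vanishes for $p_{\rm pos}$. ∎

### Proof of Theorem 2

Write $\mathcal L_{\mathcal D}$ and $\mathcal L_{\mathcal S}$ for the two unsupervised losses, and put
$$
\varepsilon=\frac1{\sqrt N},\qquad g(w)=\sqrt N\,\big(\mathcal L_{\mathcal D}(w)-\mathcal L_{\mathcal S}(w)\big),\qquad P_r=\mathcal N\big(0,\sigma^2e^{2r/T}I\big)\quad(r\ge0).
$$

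**First step: one event for all $\theta$.** Hoeffding's lemma [19] states that $\mathbb Ee^X\le e^{h^2/8}$ when $X$ has mean zero and lies in an interval of length $h$. For fixed $w$, $g(w)$ is a sum of $N$ independent such variables with $h=L/\sqrt N$. Therefore $\mathbb E_{\mathcal S}\,e^{g(w)}\le e^{L^2/8}$. By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$,
$$
\int_0^\infty\varepsilon e^{-\varepsilon r}\;\mathbb E_{P_r}[e^{g}]\,dr\le\frac{e^{L^2/8}}\delta.\tag{4}
$$
Fix any $\mathcal S$ for which (4) holds.

**Second step: integration over the scales.** Take any $\theta$, and let $Q=\mathcal N(\theta,\sigma^2I)$, $G=\mathbb E_Q[g]$ and $C=C(\theta)$. We have $\mathbb E_Q\|w\|^2=T\sigma^2+\|\theta\|^2=T\sigma^2e^{2C/T}$. So for every $r\ge C$, the formula for the Gaussian density gives
$$
\mathbb E_Q\log\frac{dQ}{dP_r}=r+\frac T2\big(e^{2(C-r)/T}-1\big)\le r,
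$$
and Jensen's inequality gives
$$
\mathbb E_{P_r}[e^g]=\mathbb E_Q\exp\Big(g-\log\frac{dQ}{dP_r}\Big)\ge e^{G-r}.
$$
The left side of (4) is thus at least
$$
\int_C^\infty\varepsilon\, e^{G-(1+\varepsilon)r}\,dr=\frac{e^{G-(1+\varepsilon)C}}{1+\sqrt N}.
$$
It follows that
$$
G\le(1+\varepsilon)C+A,\qquad\text{where } A=\log\frac{1+\sqrt N}\delta+\frac{L^2}8 .
$$
Since $A,C\ge0$ and $0<\varepsilon\le1$, multiplying by $1-\varepsilon$ gives $(1-\varepsilon)G\le C+A$. Also $\varepsilon G=\mathbb E_Q[\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}]\le L$. Adding the two,
$$
G\le C+A+L.\tag{5}
$$

**Last step: from the Gaussian to the ball.** Write $w=\theta+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$, and let $v=1+\sqrt{(\log N)/T}$. The event $\|w-\theta\|\ge\rho$ is the event $\|\xi\|\ge v\sqrt T$. On it, the ratio of the density of $\mathcal N(0,I)$ to that of $\mathcal N(0,v^2I)$ is
$$
v^Te^{-(1-v^{-2})\|\xi\|^2/2}\le v^Te^{-T(v^2-1)/2}\le e^{-T(v-1)^2/2}=\varepsilon,
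$$
where we used $v\le e^{v-1}$. The event therefore has probability at most $\varepsilon$. Since $0\le\mathcal L_{\mathcal S}\le L$,
$$
\mathbb E_Q\mathcal L_{\mathcal S}\le\sup_{\|\theta'-\theta\|<\rho}\mathcal L_{\mathcal S}(\theta')+\varepsilon L.\tag{6}
$$
If $\theta$ satisfies (H), then (5) and (6) give
$$
\mathcal L_{\mathcal D}(\theta)\le\mathbb E_Q\mathcal L_{\mathcal D}=\mathbb E_Q\mathcal L_{\mathcal S}+\varepsilon G\le\sup_{\|\theta'-\theta\|<\rho}\mathcal L_{\mathcal S}(\theta')+\frac{C+A+2L}{\sqrt N}.
$$
The last term is $B(\theta)$. ∎

### Proof of Theorems 3 and 5

In each theorem the left inequality is (1). For the right inequality, substitute Theorem 2 into Theorem 1 or Theorem 4, respectively. ∎
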